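# Density of reflection resonances in weakly disordered wires of arbitrary length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the resonance poles for pure reflection from an $N$-channel wire with isotropic disorder and an ideal contact. We work in the weak-disorder limit, away from the band centre and edges, at an arbitrary ratio $L$ of sample length to localization length. For one channel, and for any $N$ when time-reversal symmetry is broken, we solve the evolution of the reflection eigenvalues with absorption at finite length. This gives the mean distribution of resonance widths exactly, in terms of an $N\times N$ Jacobi matrix and the spectrum of one ordinary differential equation. The formula has a thick-wire limit $N\to\infty$. In these cases we prove the predicted log-normal law for the fraction of ultranarrow resonances, together with its corrections and prefactor, uniformly in $N$ and in $L$ bounded away from zero. For time-reversal invariant wires with fixed $N$ we prove two-sided bounds in terms of the single-channel problem. They give the logarithmic asymptotics of the tail and the cutoff profile of long samples.

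## 1. Introduction

### 1.1. Localization and long-lived states

When a disordered sample is attached to a lead, its energy levels become resonances, whose widths $\Gamma$ measure the rates of escape. In a long wire, Anderson localization produces a density of widths proportional to $1/\Gamma$ [1, 2]; see [3] for rigorous results in one dimension. In a finite sample this law must end, and the narrowest resonances come from rare, anomalously localized states. Their widths have been argued to be log-normal [2]. Similar tails have long been predicted for relaxation in diffusive conductors [4, 5] and for delay times [6].

Building on [7, 8], Fyodorov and Meibohm [9] expressed the density of widths through the mean logarithm of the reflection coefficient of an absorbing sample. For one channel they evaluated it in the semi-infinite and very short limits. They left open the case of finite length, the ultranarrow resonances of short and long samples, and wires with several channels.

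Fyodorov [10] then analysed the single-channel propagator at finite length, at the level of theoretical physics. For long samples he obtained the cutoff of the $1/\Gamma$ law as a moving front with a tail of log-normal type. For several channels, the stationary laws of semi-infinite absorbing wires are known [11, 12, 13], and thick wires have been treated within the nonlinear $\sigma$-model [8]. Here we solve the non-stationary multichannel problem in the unitary class.

### 1.2. Reflection from a wire of finite length

Consider $N$ coupled chains,

$$(H\psi)_n=-\psi_{n+1}-\psi_{n-1}+\varepsilon V_n\psi_n,\qquad \psi_n\in\mathbb C^N,\quad n\ge1,\quad \psi_0=0. \tag{1}$$

The sites $n>n_0$ form the lead, where $V_n=0$. For $n\le n_0$ the $V_n$ are independent, identically distributed matrices of mean zero. They are real symmetric ($\beta=1$, orthogonal class) or complex Hermitian ($\beta=2$, unitary class), with isotropic covariance

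$$\langle V_{ij}V_{i'j'}\rangle=\tfrac12(\delta_{ij'}\delta_{ji'}+\delta_{ii'}\delta_{jj'})\quad(\beta=1),\qquad \langle V_{ij}V_{i'j'}\rangle=\delta_{ij'}\delta_{ji'}\quad(\beta=2). \tag{2}$$

For $N=1$ both classes are the usual Anderson model, so every result below for $\beta=2$ covers it.

At energy $-2\cos q$, $0<\operatorname{Re}q<\pi$, the solutions have the form $(e^{iqn}A(q)+e^{-iqn}B(q))v$ in the lead, with $v\in\mathbb C^N$. The resonances are the zeros $q_j$ of $\det B$, counted with multiplicity. Fix $k\in(0,\pi)\setminus\{\pi/2\}$ and $L>0$, and put

$$\ell=\frac{4\sin^2k}{\varepsilon^2},\qquad n_0=\lfloor L\ell\rfloor,\qquad -2\cos q_j=-2\cos k+\frac{\sin k}{\ell}(\xi_j-i\Gamma_j). \tag{3}$$

Here $\ell$ is the localization length, and the mean free path is of order $\ell/N$. Widths are measured in the unit called $\Gamma_{\rm L}$ in [9]. We always take $\varepsilon\to0$ first, and we use the variables

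$$\kappa=2N\Gamma,\qquad \Lambda=\ln(1/\kappa).$$

### 1.3. Distribution of resonance widths

Let $R$ be the limiting reflection matrix at absorption rate $\Gamma$, constructed in Section 2, and define

$$\Psi_N(\kappa,L)=\langle\ln\det R^\dagger R\rangle+\kappa L. \tag{4}$$

The relation of [7, 8, 9] takes the following precise form.

**Proposition 1.** *Let $\beta\in\{1,2\}$ and $N<\infty$. Then $\Psi_N$ is convex in $\kappa$. As $\varepsilon\to0$, the mean counting measure of the points $(\xi_j,2N\Gamma_j)$ converges vaguely on $\mathbb R^2$ to*

$$\frac{NL}{2\pi}\,d\xi\,d\mathcal P_N(\kappa),\qquad \mathcal P_N(\kappa)=\frac1L\,\partial_\kappa\Psi_N(\kappa,L), \tag{5}$$

*with the derivative taken from the right. The function $\mathcal P_N$ is the distribution function of a probability measure on $(0,\infty)$.*

Thus $\mathcal P_N(\kappa)$ is the fraction of resonances of width at most $\kappa/2N$. To state the solution, set

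$$a=\kappa/N,\qquad b=\kappa-a,\qquad m(x)=x(1+x). \tag{6}$$

We allow $N=\infty$, meaning $a=0$ and $b=\kappa$. Let $f_s(\mu)$ be the solution, regular at $\mu=0$, of the confluent Heun equation

$$(mf')'+a\,mf'-b\mu f=sf,\qquad f(0)=1. \tag{7}$$

Appendix A shows that there are numbers $\gamma_j>0$ with $\sum_j\gamma_j^{-1}<\infty$ such that

$$W(s):=\lim_{\mu\to\infty}\frac{f_s(\mu)}{f_0(\mu)}=\prod_j\Big(1+\frac s{\gamma_j}\Big). \tag{8}$$

Let $\Theta$ be a sum of independent exponential variables with rates $\gamma_j$, so that $\langle e^{-s\Theta}\rangle=1/W(s)$. Finally, define a symmetric tridiagonal matrix $J$, indexed by $0\le n<N$, and a function $F$ by

$$J_{nn}=n(n+1)+b-an,\qquad J_{n,n+1}=(n+1)\sqrt{b-an},\qquad F(t)=(e^{-tJ})_{00}. \tag{9}$$

**Theorem 2 (exact solution).** *Let $\beta=2$. For every finite $N$ and all $L,\kappa>0$,*

$$\boxed{\ \Psi_N(\kappa,L)=\kappa\,\frac{\langle F(\Theta)\,(L-\Theta)_+\rangle}{\langle F(\Theta)\rangle}\ } \tag{10}$$

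*As $N\to\infty$ at fixed $L$, $\mathcal P_N$ converges weakly to a probability distribution $\mathcal P_\infty$ on $(0,\infty)$, given by (5) and (10) with $N=\infty$.*

Neither $F$ nor $\Theta$ depends on $L$, and $F\equiv1$ for $N=1$. The proof also gives the joint law of all reflection eigenvalues at finite length (Proposition 5).

For the ultranarrow resonances, write $x!$ for the Euler Gamma function at $x+1$, and define

$$G_N(p)=\frac{(p!)^2}{(2p)!\,(2p+1)!}\cdot\frac{(N+p)!}{N!\,N^p},\qquad I(p)=p(p+1)L-p\Lambda+\ln G_N(p). \tag{11}$$

The second fraction is omitted when $N=\infty$.

**Theorem 3 (ultranarrow resonances).** *Let $\beta=2$ and $L_0>0$, and let $p$ minimize $I$ on $[0,\infty)$. As $(\Lambda-L)/\sqrt L\to\infty$, uniformly in $L\ge L_0$ and $1\le N\le\infty$,*

$$\mathcal P_N(\kappa)=(1+o(1))\,\frac{2p+1}{2\sqrt\pi\,p^2(p+1)\,L^{3/2}}\;e^{I(p)}. \tag{12}$$

*In particular, for fixed $L$ and $N$, as $\kappa\to0$,*

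$$\ln\mathcal P_N(\kappa)=-\frac{(\Lambda+d\ln\Lambda)^2}{4L}+O(\Lambda),\qquad d=\begin{cases}1,&N<\infty,\\2,&N=\infty.\end{cases} \tag{13}$$

So one formula describes the tail in ballistic samples, in localized samples, and in diffusive wires ($N=\infty$ with $L$ small and fixed).

**Theorem 4 (both symmetry classes).** *Let $\beta\in\{1,2\}$ and let $N<\infty$ be fixed. Then*

$$N\,\Psi_1(\kappa/N,L)\le\Psi_N(\kappa,L)\le\Psi_1(\kappa,L), \tag{14}$$

*and (13) holds with $d=1$. If $L\to\infty$ and $\Lambda=L+x\sqrt{2L}$ with $x$ fixed, then*

$$\sqrt{\pi L}\;\mathcal P_N(\kappa)\longrightarrow\int_x^\infty(u-x)\,e^{-u^2/2}\,du. \tag{15}$$

*For $L\le1$ and all $\kappa>0$,*

$$\mathcal P_N(\kappa)\le2\,(2e^3\kappa L)^{1/L}. \tag{16}$$

For $N=1$, (15) proves the integrated, leading-order form of the front found in [10].

Several ideas in the proofs are borrowed. Removing the eigenvalue repulsion at $\beta=2$ by a Vandermonde determinant is the method of Beenakker and Rejaei for wires without absorption [14]; see also [15] for the Riccati gas at real energy. The one-particle operator that appears is quasi-exactly solvable in the sense of [16]. Sums of independent exponentials are classical for passage and mixing times of one-dimensional processes [17, 18], and for $N=1$ formula (10) should be viewed as a resummed version of the spectral expansion in [10]. The main new steps are the rank-one identity (27) and the explicit solution in Lemma 6, which together factorize the $N$-channel problem.

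## 2. From the reflection matrix to the distribution of widths

### 2.1. Weak-disorder limit

Put $q=k+z/2\ell$. Define matrices $A_n,B_n$ by writing the matrix solution as $\psi_j=e^{iq(j-n)+ikn}A_n+e^{-iq(j-n)-ikn}B_n$ for $j=n,n+1$. We may take $A_0=-B_0=1$, and (1) becomes

$$\begin{pmatrix}A_n\\B_n\end{pmatrix}=\left[1+\frac{\varepsilon}{2i\sin q}\begin{pmatrix}V_n&e^{-2ikn}V_n\\-e^{2ikn}V_n&-V_n\end{pmatrix}\right]\begin{pmatrix}e^{iz/2\ell}A_{n-1}\\e^{-iz/2\ell}B_{n-1}\end{pmatrix}. \tag{17}$$

Since $e^{2ik},e^{4ik}\ne1$, the sums $\ell^{-1/2}\sum_{n\le t\ell}V_n$ and $\ell^{-1/2}\sum_{n\le t\ell}e^{-2ikn}V_n$ converge to independent Brownian motions $X$ and $Y$. Here $X$ is Hermitian with covariance (2). The entries of $Y$ are circular complex Brownian motions with $|dY_{ii}|^2=dt$ and $|dY_{ij}|^2=\frac\beta2dt$ for $i\ne j$. They are independent, except that $Y=Y^T$ when $\beta=1$.

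By the stability theorem for stochastic equations [19] (compare [20] for $N=1$), the solution of (17) converges in law, jointly for finitely many $z$, to that of

$$dA=\tfrac{iz}2A\,dt-i(dX\,A+dY\,B),\qquad dB=-\tfrac{iz}2B\,dt+i(dY^\dagger A+dX\,B). \tag{18}$$

Let $M(z)$ be the product of the $n_0$ factors in (17). Each factor is $1+O(1/\ell)$ plus a centred term of variance $O(1/\ell)$, so $\langle\|M(z)\|^2\rangle$ is locally bounded, uniformly in small $\varepsilon$. By subharmonicity, $\langle\sup_{|z|\le\rho}\|M\|^2\rangle$ is bounded for each $\rho$. Hence the convergence holds in law for the topology of locally uniform convergence in $z$.

At $z=0$ the matrix $M$ preserves the form $\operatorname{diag}(1,-1)$. Therefore $\|M^{-1}\|=\|M\|$ and $|Av|=|Bv|$, which gives $|\det B(0)|\ge\|M(0)\|^{-N}$. By Jensen's formula, the number of zeros of $\det B$ in $|z|\le\rho$ is at most $C+C\ln\sup_{|z|\le2\rho}\|M\|$, so it is uniformly integrable. The rescaled energy in (3) equals $z+O(z^2/\ell)$. By Hurwitz's theorem, the mean counting measure of the resonances converges to that of the zeros of $\det B$ for (18) at $t=L$.

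The Itô and Stratonovich forms of (18) coincide, because $dX^2=dY\,dY^\dagger=dY^\dagger dY$. Consequently

$$d(B^\dagger B-A^\dagger A)=\operatorname{Im}z\,(B^\dagger B+A^\dagger A)\,dt,\qquad A(\bar z)^\dagger A(z)=B(\bar z)^\dagger B(z). \tag{19}$$

Since the pair $(A,B)$ has rank $N$, $B$ is invertible for $\operatorname{Im}z\ge0$ and $A$ is invertible for $\operatorname{Im}z\le0$. So $R=AB^{-1}$ is an analytic contraction in the upper half-plane. By the second identity, the resonances $\xi-i\Gamma$ are the conjugates of the zeros of $\det R$, with the same multiplicities.

### 2.2. Diffusion of the reflection eigenvalues

Take $z=\xi+i\Gamma$, so that $a=2\Gamma$. Renaming $-iY$ as $Y$, we obtain the Stratonovich equation

$$dR=\big(i\xi-\tfrac a2\big)R\,dt-i(dX\,R+R\,dX)+dY-R\,dY^\dagger R,\qquad R(0)=-1. \tag{20}$$

Let $r_i\in[0,1]$ be the eigenvalues of $R^\dagger R$. Put $\lambda_i=r_i/(1-r_i)$ and $D_i=r_i\partial_{r_i}=m(\lambda_i)\partial_{\lambda_i}$. On symmetric functions of the $r_i$, the generator of (20) is the known operator [11, 12]

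$$\mathcal L=\sum_i\Big(\frac{D_i^2}{m(\lambda_i)}-aD_i\Big)+\beta\sum_{i<j}\frac{D_i-D_j}{\lambda_i-\lambda_j}. \tag{21}$$

Here is the calculation. The terms containing $X$ and $\xi$ do not change the $r_i$. By invariance we may take $R=\operatorname{diag}(\sqrt{r_i})$. The Itô correction from $Y$ is $-(1+\frac\beta2(N-1))R\,dt$, and the martingale part of $d(R^\dagger R)_{ij}$ is $\sqrt{r_i}(1-r_j)\,dY_{ij}+\sqrt{r_j}(1-r_i)\,d\bar Y_{ji}$. Second-order perturbation theory then gives the covariances $2r_i(1-r_i)^2\delta_{ij}\,dt$ and the drifts

$$(1-r_i)^2-ar_i+\beta\sum_{j\ne i}\frac{r_i(1-r_i)(1-r_j)}{r_i-r_j}.$$

This is (21). We shall use two regularity facts.

**(R1)** A smooth symmetric function of the $r_i$ is a smooth function of their power sums [21], and hence of $R$. Itô's formula therefore applies to it, also when eigenvalues coincide or equal $0$ or $1$.

**(R2)** Consider (20) for $N=1$, possibly with an added smooth radial drift that vanishes on $|R|=1$. The closed disc is invariant. By smoothness of stochastic flows [22] and by [21], the Feynman–Kac semigroup with a smooth radial potential maps $C^\infty[0,1]$, in the variable $r=|R|^2$, to jointly smooth solutions of the backward equation. Their $C^j$ norms grow at most exponentially in $t$, at a rate independent of the initial function.

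To regularize the logarithm, fix a smooth nonincreasing function $\chi$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. Put $\chi_\delta(\lambda)=\chi(\lambda/\delta)$ and

$$\varphi_\delta=-\int_\lambda^\infty\frac{1-\chi_\delta(x)}{m(x)}\,dx. \tag{22}$$

This is a smooth function of $r\in[0,1]$ that decreases to $\ln r$ as $\delta\downarrow0$. It satisfies $0\le D\varphi_\delta\le1$ and $D^2\varphi_\delta\ge0$. Hence $\mathcal L\sum_i\varphi_\delta(r_i)\ge-\kappa$. It follows that $\Psi_N$ is nondecreasing in $L$ and that $0\le\Psi_N\le\kappa L$.

### 2.3. Counting the poles

The process $e^{-i\xi t}R$ solves (20) with $\xi=0$ and a noise of the same law. So $\langle\ln\det R^\dagger R\rangle$ depends only on $\Gamma$. It is a finite average of nonpositive subharmonic functions of $z$. It is therefore subharmonic, and thus convex in $\Gamma$.

By the Poincaré–Lelong formula and Fubini's theorem, the mean density of zeros of $\det R$ is, as a distribution,

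$$\frac1{4\pi}\partial_\Gamma^2\Psi_N=\frac N{2\pi}\,\partial_\Gamma\partial_\kappa\Psi_N .$$

This proves Proposition 1, except for the limits $\mathcal P_N(0+)=0$ and $\mathcal P_N(\infty)=1$. We verify them in Section 4.1.

### 2.4. Comparison with a single channel

We now prove (14). Let $U_a(t,r)$ be the average of $\varphi_\delta(r(t))$ for one channel with absorption parameter $a$, started at $r$. It is smooth by (R2). The flow of (20) is holomorphic in the initial point, and $\varphi_\delta(|R|^2)$ is subharmonic. Hence $D^2U_a\ge0$.

For $u=\sum_iU_a(t,r_i)$, the interaction term in (21) is therefore nonnegative, and $\mathcal Lu\ge\partial_tu$. By Itô's formula,

$$\Big\langle\sum_i\varphi_\delta(r_i(L))\Big\rangle\ge N\,U_a(L,1).$$

For $u=U_\kappa(t,\varrho)$ with $\varrho=\prod_ir_i$, the interaction term vanishes, and

$$\mathcal Lu=\Big(\sum_i\frac{(1-r_i)^2}{r_i}\Big)D^2U_\kappa-\kappa DU_\kappa\le\frac{(1-\varrho)^2}{\varrho}D^2U_\kappa-\kappa DU_\kappa=\partial_tu .$$

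We used that $(1-r)^2/r=2\cosh(\ln r)-2$ is superadditive in $-\ln r\ge0$. Hence $\langle\varphi_\delta(\varrho(L))\rangle\le U_\kappa(L,1)$. Letting $\delta\downarrow0$ in both inequalities gives (14).

## 3. Exact solution in the unitary class

Throughout this section $\beta=2$ and $N<\infty$.

### 3.1. Joint law of the reflection eigenvalues

Introduce the one-particle operator

$$\mathcal A=\partial_\lambda m\,\partial_\lambda-a\,m\,\partial_\lambda+b\lambda. \tag{23}$$

It acts on powers by

$$\mathcal A\lambda^n=n^2\lambda^{n-1}+\big(n(n+1)-an\big)\lambda^n+(b-an)\lambda^{n+1}. \tag{24}$$

Because $b=a(N-1)$, it preserves the space $\mathcal V$ of polynomials of degree less than $N$. Below, $e^{-t\mathcal A}$ and $\operatorname{tr}\mathcal A$ refer to the restriction to $\mathcal V$. Rescaling the monomials turns the restriction of $\mathcal A+b$ into $J$. So $\mathcal A$ is diagonalizable on $\mathcal V$ with real eigenvalues, and

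$$F(t)=e^{-bt}\,(e^{-t\mathcal A}1)(0). \tag{25}$$

Let $\mathcal S$ be the space of functions $g(\lambda)$ such that $\tilde g=(1-r)^{N-1}g$ is smooth in $r\in[0,1]$. Each $g\in\mathcal S$ has a differentiable asymptotic expansion at infinity in the powers $\lambda^n$, $n\le N-1$. We write $\Pi g\in\mathcal V$ for its polynomial part and $[g]$ for the coefficient of $1/\lambda$.

On $\tilde g$ the operator $\mathcal A$ acts as

$$\frac{(1-r)^2}rD^2+\big(2(N-1)(1-r)-a\big)D+(N-1)\big(1+(N-1)r\big).$$

This has the form covered by (R2), with added drift $(N-1)(1-|R|^2)R$. We obtain a semigroup $T_t$ on $\mathcal S$ with $\partial_tT_t=\mathcal AT_t=T_t\mathcal A$ and $|[T_tg]|\le C_ge^{Ct}$. On $\mathcal V$ it equals $e^{t\mathcal A}$.

**Proposition 5.** *For $\varphi\in C^\infty[0,1]$, acting on $\mathcal S$ by multiplication,*

$$\Big\langle\prod_{i=1}^N\varphi(r_i(L))\Big\rangle=\det\nolimits_{\mathcal V}\big(e^{-L\mathcal A}\,\Pi\,T_L\,\varphi\big). \tag{26}$$

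*Proof.* Let $\Delta(\lambda)=\det[\lambda_i^{j-1}]$. Since $\mathcal V$ is invariant, $\sum_i\mathcal A_i\Delta=(\operatorname{tr}\mathcal A)\Delta$. The product rule then gives $\sum_i\mathcal A_i(\Delta u)=\Delta\,(\mathcal L+\operatorname{tr}\mathcal A)u$. Put $g_j=T_t(\varphi\lambda^{j-1})$ and

$$u=e^{-t\operatorname{tr}\mathcal A}\,\frac{\det[g_j(\lambda_i)]}{\Delta(\lambda)}=e^{-t\operatorname{tr}\mathcal A}\,\frac{\det[\tilde g_j(r_i)]}{\Delta(r)} .$$

Then $\partial_tu=\mathcal Lu$ and $u|_{t=0}=\prod_i\varphi(r_i)$. The last quotient is a determinant of divided differences, so $u$ is smooth and symmetric on $[0,1]^N$. By (R1), the left side of (26) is the value of $u$ at $t=L$ and $r_1=\dots=r_N=1$.

The quotient is also the determinant of the map on $\mathcal V$ that sends $\lambda^{j-1}$ to the polynomial interpolating $g_j$ at the points $\lambda_i$. As all $r_i\to1$, interpolation of $\tilde g_j$ becomes Taylor expansion at $r=1$. This replaces $g_j$ by $\Pi g_j$. ∎

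Replace $\varphi$ by $1+\epsilon\varphi$ and take the term of first order in $\epsilon$:

$$Q(t):=\Big\langle\sum_i\varphi(r_i(t))\Big\rangle=\operatorname{tr}_{\mathcal V}\big(e^{-t\mathcal A}\,\Pi\,T_t\,\varphi\big).$$

By (24), the only negative power that $\mathcal A$ raises into $\mathcal V$ is $\lambda^{-1}$, and the coefficient is $b+a=\kappa$. So the commutator has rank one: $(\Pi\mathcal A-\mathcal A\Pi)g=\kappa[g]\cdot1$. Differentiating the trace gives

$$Q'(t)=\kappa\,\big[T_t\big(\varphi\,e^{-t\mathcal A}1\big)\big]. \tag{27}$$

### 3.2. The one-particle problem

Let $h_\sigma$ be the solution of $\mathcal Ah=\sigma h$ that is regular at $0$, with $h_\sigma(0)=1$.

**Lemma 6.** *There is a constant $c=c(\kappa,N)>0$, equal to $1$ when $N=1$, such that for all sufficiently large $\sigma$ and all smooth $w$ with compact support in $[0,\infty)$,*

$$\int_0^\infty e^{-\sigma t}\,[T_tw]\,dt=\frac c{W(\sigma+b)}\int_0^\infty h_\sigma\,w\,e^{-a\lambda}\,d\lambda. \tag{28}$$

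*Proof.* Put $s=\sigma+b$. At infinity, (7) has solutions asymptotic to $\mu^{N-1}$ and to $e^{-a\mu}\mu^{-N-1}$ [23, §2.7(ii)]. Since $f_0\ge1$ (Appendix A), we have $f_0\sim c_0\mu^{N-1}$ with $c_0>0$. Hence $f_s\sim c_0W(s)\mu^{N-1}$.

Let $\Phi(\lambda)=\int_0^\infty e^{-a\lambda\mu}f_s(\mu)\,d\mu$. We integrate (7) by parts; there are no boundary terms because $m(0)=0$. With $m=m(\lambda)$ this gives

$$m\Phi''+(N+1+2\lambda-am)\Phi'-a(1+\lambda)\Phi=s\Phi .$$

Consequently $y=(1+\lambda)^{-N}\Phi$ satisfies

$$my''+\big((N+1)(1+2\lambda)-am\big)y'+\big(N(N+1)-a(N+1)\lambda-aN\big)y=\sigma y. \tag{29}$$

Equation (29) is exactly the $N$-th derivative of $\mathcal Au=\sigma u$, written for $y=u^{(N)}$. Indeed, the coefficient of $u^{(N-1)}$ in that derivative is $Nb-aN(N-1)=0$.

Take any $N$-fold antiderivative $u$ of $y$. Then $(\mathcal A-\sigma)u\in\mathcal V$. For large $\sigma$ the operator $\mathcal A-\sigma$ is invertible on $\mathcal V$, so after subtracting a polynomial we have $\mathcal Au=\sigma u$.

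At infinity, Watson's lemma gives a differentiable expansion of $y$ in inverse powers, starting with $a^{-1}\lambda^{-N-1}$. So $u$ agrees near infinity with an element of $\mathcal S$, and $[u]=(-1)^N/(aN!)$.

The origin is a regular singular point with both exponents zero. Thus $u=-C_1h_\sigma\ln\lambda$ plus an analytic function. Comparing with $y\sim c_0W(s)(N-1)!\,(a\lambda)^{-N}$ as $\lambda\to0$ gives $C_1=(-1)^Nc_0W(s)a^{-N}$. We divide $u$ by $C_1$ and obtain

$$[u]=\frac c{W(s)},\qquad c=\frac{a^{N-1}}{N!\,c_0},\qquad m\,e^{-a\lambda}(h_\sigma'u-h_\sigma u')=1 .$$

For $N=1$ we have $f_0=1$, so $c=1$.

Finally, the function

$$Z=u\int_0^\lambda h_\sigma w\,e^{-ax}dx+h_\sigma\int_\lambda^\infty u\,w\,e^{-ax}dx$$

solves $(\sigma-\mathcal A)Z=w$. Its logarithmic terms at $0$ cancel after an integration by parts, so $Z\in\mathcal S$. The integrand on the left of (28) equals $-\partial_t\big(e^{-\sigma t}[T_tZ]\big)$. The integral is therefore $[Z]$, which is the right side of (28). ∎

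### 3.3. Mean of the log-determinant

We now prove (10). Take $\varphi=\varphi_\delta$ in (27). Then $Q(0)=0$ and $Q'(0)=\kappa[\varphi_\delta]=-\kappa$, while

$$Q''(t)=\kappa\,\big[T_t(\mathcal A\varphi_\delta-\varphi_\delta\mathcal A)\,e^{-t\mathcal A}1\big].$$

For $g\in\mathcal V$, definition (22) gives

$$(\mathcal A\varphi_\delta-\varphi_\delta\mathcal A)g=(2g'-ag)+w_\delta,\qquad w_\delta=-\chi_\delta'\,g-\chi_\delta\,(2g'-ag).$$

The first term lies in $\mathcal V$ and contributes nothing to $[T_t\,\cdot\,]$. The second tends, as $\delta\downarrow0$, to $g(0)$ times the point mass at the origin.

Write $1=\sum_jg_j$ with $g_j\in\mathcal V$ and $\mathcal Ag_j=\alpha_jg_j$. For large $s$, Lemma 6 and (25) give

$$\lim_{\delta\downarrow0}\int_0^\infty e^{-st}Q''(t)\,dt=\kappa c\sum_j\frac{g_j(0)}{W(s+\alpha_j+b)}=\kappa c\,\big\langle F(\Theta)e^{-s\Theta}\big\rangle .$$

The Laplace transform of $Q(t)+\kappa t$ is $s^{-2}$ times that of $Q''$. Moreover, $Q(t)+\kappa t$ decreases to $\Psi_N(\kappa,t)$ as $\delta\downarrow0$. By uniqueness of Laplace transforms,

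$$\Psi_N(\kappa,L)=\kappa c\,\langle F(\Theta)(L-\Theta)_+\rangle \tag{30}$$

for almost every $L$. The left side is monotone in $L$ and the right side is continuous, so (30) holds for every $L>0$.

For $N=1$ we have $c=1$ and $F\equiv1$, which proves (10). In particular $\Psi_1/\kappa L\to1$ as $L\to\infty$. By (14) the same limit holds for $\Psi_N$. Hence $c\langle F(\Theta)\rangle=1$, and (10) follows for every $N$. ∎

## 4. Resonance density in the limiting regimes

For a real, finitely supported vector $v$, with $v_N=0$ if $N<\infty$,

$$v^TJv=\sum_n\big(\sqrt{b-an}\,v_n+(n+1)v_{n+1}\big)^2+\sum_nn\,v_n^2\ge0 .$$

When $N=\infty$, $J$ is essentially self-adjoint by Carleman's criterion $\sum_nJ_{n,n+1}^{-1}=\infty$ [24]. In all cases $F$ is thus the Laplace transform of a probability measure on $[0,\infty)$ with mean $J_{00}=b$. So $F$ is nonincreasing and $e^{-bt}\le F\le1$. Chebyshev's correlation inequality and Jensen's inequality, applied to (10), give for $\beta=2$ and $1\le N\le\infty$

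$$\langle(L-\Theta)_+\rangle\le\frac{\Psi_N}\kappa\le e^{\kappa\langle\Theta\rangle}\,\langle(L-\Theta)_+\rangle. \tag{31}$$

The appendices prove two estimates with absolute constants, valid for $\kappa\le1/8$ and $1\le N\le\infty$:

$$\langle\Theta\rangle\le\Lambda+C,\qquad \frac1{W(s)}=\kappa^p\,G_N(p)\,\exp\Big(O\big((1+|s|)^2\kappa^{1/3}\big)\Big). \tag{32}$$

In the second estimate $\operatorname{Re}s\ge0$, and $p$ is the root of $s=p(p+1)$ with $\operatorname{Re}p\ge0$.

Since $\Psi_N$ is convex, nonnegative and vanishes at $\kappa=0$, we also have in both symmetry classes

$$\frac{\Psi_N(\kappa,L)}\kappa\le L\,\mathcal P_N(\kappa)\le\frac{\Psi_N(K\kappa,L)}{(K-1)\kappa}\qquad(K>1). \tag{33}$$

### 4.1. The semi-infinite sample and normalization

For $N=1$, formula (A.4) gives

$$a\langle\Theta\rangle=\int_0^\infty\frac{1-e^{-a\mu}}{\mu(1+\mu)}\,d\mu=\ln a+\mathbf C+e^aE_1(a), \tag{34}$$

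where $\mathbf C$ is Euler's constant and $E_1$ is the exponential integral. By (10) this is the limit of $-\langle\ln r\rangle$ as $L\to\infty$. It agrees with the semi-infinite result of [9].

For $N=1$, (34) shows that $\langle\Theta\rangle\to0$ as $\kappa\to\infty$, and (32) shows that $\Theta\to\infty$ in probability as $\kappa\to0$. By (14), $\Psi_N/\kappa$ tends to $L$ and to $0$ in these two limits, for both values of $\beta$. By convexity, $\partial_\kappa\Psi_N$ has the same limits. This completes the proof of Proposition 1.

### 4.2. Thick wires

Fix $\kappa$ and let $N\to\infty$. The solutions of (7) depend continuously on $(a,b)$. The bounds (A.3) allow dominated convergence in (A.4), so $W(s)$ converges to its value at $N=\infty$ for each $s\ge0$. Hence $\Theta$ converges in law.

The moments $(J^n)_{00}$ converge as well, and the limiting moment problem is determinate because $J$ is essentially self-adjoint. So $F$ converges locally uniformly. Since $0<F\le1$, we get $\Psi_N\to\Psi_\infty$. Therefore $\Psi_\infty$ is convex, and $\mathcal P_N\to\mathcal P_\infty$ at every continuity point.

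It remains to check the normalization. By (31) and (32), $\Psi_\infty/\kappa\to0$ as $\kappa\to0$. As $\kappa\to\infty$, equation (A.1) gives $v_0'\ge c'\kappa-C'v_0^2$ on compact subintervals of $(0,\infty)$. So $v_0\to\infty$ and $\omega\to0$ pointwise. By (A.3) and (A.4), $\langle\Theta\rangle\to0$. Since $L-\langle\Theta\rangle\le\Psi_\infty/\kappa\le L$, we get $\Psi_\infty/\kappa\to L$. This completes the proof of Theorem 2.

### 4.3. Ultranarrow resonances

We prove Theorem 3 along an arbitrary sequence $(N,L,\kappa)$ with $L\ge L_0$ and $(\Lambda-L)/\sqrt L\to\infty$. Along it $\kappa\to0$.

*Position of the saddle.* Let $g=\ln G_N$. For $x\ge1$ the digamma function lies between $\ln(x-\frac12)$ and $\ln x$. Its derivative is $O(1/\operatorname{Re}x)$ for $\operatorname{Re}x\ge1$. Uniformly in $N$, this gives

$$-C\ln(2+p)\le g'(p)\le0,\qquad |g''(p+\delta)|\le\frac C{1+p}\qquad(p\ge0,\ \operatorname{Re}\delta\ge0).$$

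So a minimizer of $I$ exists, is positive, and satisfies $(2p+1)L=\Lambda-g'(p)$. Consequently

$$\frac{\Lambda-L}{2L}\le p\le C\Lambda,\qquad p\sqrt L\to\infty,\qquad pL\to\infty .$$

*The contour integral.* Fix $\tau\in\mathbb R$ and put $\kappa'=\kappa e^{\tau/(p+1)}$ and $s=p(p+1)$. In this step $W$ and $\Theta$ are taken at $\kappa'$. By (31), (32) and Laplace inversion,

$$\Psi_N(\kappa',L)=(1+o(1))\,\frac{\kappa'}{2\pi}\int_{-\infty}^\infty\frac{e^{(s+iy)L}}{(s+iy)^2\,W(s+iy)}\,dy. \tag{35}$$

Substitute $y=(2p+1)x/\sqrt L$, and write $s+iy=(p+\delta)(p+\delta+1)$ with $\operatorname{Re}\delta\ge0$. Then $\delta(2p+1+\delta)=iy$. For fixed $x$ we get $\sqrt L\,\delta\to ix$ and $y/s\to0$. Since $I'(p)=0$,

$$I(p+\delta)-I(p)=L\delta^2+O\Big(\frac{|\delta|^2}{1+p}\Big)\longrightarrow-x^2 .$$

Also $(\kappa'/\kappa)^{p+\delta+1}\to e^\tau$. The error in (32) tends to zero because $|s+iy|=O(\Lambda^2)$. Thus, for fixed $x$,

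$$\frac{\kappa'e^{(s+iy)L}}{W(s+iy)}=(1+o(1))\,\kappa\,e^{I(p)+\tau-x^2}. \tag{36}$$

By (8), $|W(s+iy)/W(s)|^2$ is a power series in $x^2$ with nonnegative coefficients. By (36) it converges pointwise to $e^{2x^2}$, so its coefficients converge by Vitali's theorem. It is therefore eventually at least $1+x^4$ for all $x$. Dominated convergence in (35) now gives

$$\Psi_N(\kappa',L)=(1+o(1))\,e^\tau\,\frac{(2p+1)\,\kappa\,e^{I(p)}}{2\sqrt{\pi L}\;p^2(p+1)^2}. \tag{37}$$

*Differentiation.* Compare $\partial_\kappa\Psi_N$ with the slopes of the chords from $\kappa$ to $\kappa e^{\pm\tau/(p+1)}$, where $\tau>0$. Convexity and (37) give

$$\frac{1-e^{-\tau}}\tau+o(1)\le\frac{\kappa\,\partial_\kappa\Psi_N}{(p+1)\,\Psi_N}\le\frac{e^\tau-1}\tau+o(1).$$

Letting $\tau\downarrow0$ proves (12).

For fixed $L$ and $N$, Stirling's formula gives $g(p)=-d\,p\ln p+O(p)$, and the saddle lies at $p=\Lambda/2L+O(\ln\Lambda)$. Hence $I(p)=Lp^2-p(\Lambda+d\ln\Lambda)+O(\Lambda)$. Completing the square gives (13). ∎

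### 4.4. Long and short samples in both symmetry classes

We complete the proof of Theorem 4. Here $\Theta$ and $W$ refer to $N=1$, so $a=\kappa$ and $b=0$.

*The tail.* The right side of (13) is unchanged when $\kappa$ is multiplied by a constant. By (37) it is also the asymptotic form of $\ln(\Psi_1/\kappa)$. So (14) and (33) give (13) for both values of $\beta$.

*Long samples.* Put $s=\theta/\sqrt{2\Lambda}$ in (32), with $\operatorname{Re}\theta\ge0$. Since $p=s-s^2+O(s^3)$,

$$\big\langle e^{-\theta(\Theta-\Lambda)/\sqrt{2\Lambda}}\big\rangle\longrightarrow e^{\theta^2/2}.$$

Imaginary $\theta$ give a central limit theorem, and $\theta=1$ gives uniform integrability of the negative part. So for $\Lambda=L+x\sqrt{2L}+O(1)$,

$$\frac{\Psi_1}{\kappa\sqrt{2L}}\longrightarrow\frac1{\sqrt{2\pi}}\int_x^\infty(u-x)\,e^{-u^2/2}\,du .$$

By (14) the same holds for $\Psi_N$. Now apply (33) and let $K\to\infty$ to obtain (15).

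*Short samples.* Let $n=1/L\ge1$ and $s=3n^2$. On $[0,n/a]$ the function $n\mu$ is a subsolution of (A.1). Since $v_s\ge0$ and $v_0=0$, formula (A.4) gives $W(s)\ge(1+n/a)^n$. Hence

$$\operatorname{Prob}(\Theta\le L)\le\frac{e^{sL}}{W(s)}\le(e^3\kappa L)^{1/L}.$$

Together with $\Psi_1\le\kappa L\operatorname{Prob}(\Theta\le L)$, (14), and (33) with $K=2$, this proves (16). ∎

The short-sample approximation of [9] contains a secondary, decreasing branch at $1\ll\Gamma\ll1/L$, of size $e^{-o(1/L)}$. Its authors asked whether this branch is physical. By (16), when $\Gamma L\to0$ the true fraction of such resonances is eventually smaller than $e^{-K/L}$ for every $K$. The branch is therefore an artefact of the approximation.

## 5. Conclusions

For weak isotropic disorder and an ideal contact, formula (10) gives the mean distribution of resonance widths at every length. It applies to the single-channel Anderson model and to unitary-class wires with any number of channels. The solution rests on one algebraic fact: the one-particle operator preserves a space of polynomials, and its commutator with the projection onto that space has rank one.

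The formula yields the log-normal law for the integrated density, with its prefactor. It also shows that the logarithmic correction in (13) is twice as large in a thick wire as in a wire with finitely many channels.

For $\beta=1$ and $N\ge2$ we have obtained the bounds (14) and their consequences, but neither an exact formula nor the prefactor of the tail. Non-ideal contacts, fixed disorder strength and higher dimensions are not treated here.

## Appendix A. The function $W$

Let $\operatorname{Re}s\ge0$. For use in Appendix B we also allow $m=\mu^2$ in (7). In that case we take the solution $f_s=\mu^p(1+O(\mu))$, where $s=p(p+1)$ and $\operatorname{Re}p\ge0$. For either $m$ and any $a,b\ge0$,

$$m\,e^{a\mu}f_s'\bar f_s=\int_0^\mu e^{ax}\big(m|f_s'|^2+(s+bx)|f_s|^2\big)\,dx .$$

Taking real parts shows that $f_s$ has no zeros on $(0,\infty)$ and that $v_s=mf_s'/f_s$ has $\operatorname{Re}v_s\ge0$. In particular $f_0\ge1$. The function $v_s$ solves the Riccati equation

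$$v'+\frac{v^2}m+av=s+b\mu,\qquad v(0)=0. \tag{A.1}$$

We repeatedly use the following elementary bound. If $y'+cy=h$, $y(0)=0$ and $\operatorname{Re}c\ge c_*\ge0$, then

$$|y(\mu)|\le\int_0^\mu|h(x)|\,e^{-\int_x^\mu c_*}\,dx. \tag{A.2}$$

Put $\zeta=a+2v_0/m$, $\ \omega(\mu)=\int_0^\mu e^{-\int_x^\mu\zeta}\,dx$ and $\mu_0=\max(1,1/\kappa)$. For $a,b$ as in (6) and either $m$, we claim that

$$|v_s-v_0|\le|s|\,\omega,\qquad \omega\le\mu,\qquad \omega\le12\sqrt{\mu/\kappa}\quad\text{for }\mu\ge8\mu_0. \tag{A.3}$$

The real part of (A.1) shows that $\operatorname{Re}v_s$ is a supersolution of the equation for $v_0$, so $\operatorname{Re}v_s\ge v_0$. The difference $y=v_s-v_0$ satisfies $y'+\big(a+(v_s+v_0)/m\big)y=s$. So (A.2) gives the first bound. The second follows from $\zeta\ge0$.

For the third bound we show that $\zeta\ge\frac16\sqrt{\kappa/\mu}$ for $\mu\ge4\mu_0$. If $N=1$, this follows from $\zeta\ge a=\kappa$. Otherwise $b\ge\kappa/2$. For $\mu\ge\mu_0$ set

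$$\underline\zeta=\tfrac13\sqrt{\kappa/\mu}\,\big(1-\sqrt{\mu_0/\mu}\big),\qquad \underline v=\tfrac12m(\underline\zeta-a).$$

Then $\underline v(\mu_0)\le0$, and

$$\underline v'+\frac{\underline v^2}m+a\underline v\le\frac{(m\underline\zeta)'}2+\frac{m\underline\zeta^2}4\le\frac{\sqrt{\kappa\mu}}3+\frac{\kappa\mu}{18}\le b\mu .$$

Hence $v_0\ge\underline v$ and $\zeta\ge\underline\zeta$, as required. For $\mu\ge8\mu_0$ we now have $\zeta\ge\zeta_*:=\frac16\sqrt{\kappa/\mu}$ on $[\mu/2,\mu]$. So $\omega\le\zeta_*^{-1}+\frac\mu2e^{-\zeta_*\mu/2}\le2/\zeta_*$, which proves (A.3).

Return to $m=\mu(1+\mu)$. Put $\nu=e^{a\mu}f_0^2$ and $S(x)=\int_x^\infty(m\nu)^{-1}$. Since $\nu'/\nu=\zeta$, Fubini's theorem and (A.3) give $\int_0^\infty\nu S=\int_0^\infty\omega/m<\infty$. The ratio $h=f_s/f_0$ solves $(m\nu h')'=s\nu h$ with $h(0)=1$. Iterating this equation gives, for all complex $s$,

$$W(s)=\sum_{n\ge0}s^n\int_{x_1<\dots<x_n}\prod_{i=1}^n\nu(x_i)\big(S(x_i)-S(x_{i+1})\big)\,dx,\qquad S(x_{n+1}):=0 .$$

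The product of differences equals $\det[S(\max(x_i,x_j))]$. So $W$ is the Fredholm determinant of the positive, trace-class kernel $S(\max(x,y))$ on $L^2(\nu\,dx)$. This proves (8), with $\gamma_j^{-1}$ the nonzero eigenvalues of that kernel. Moreover, for $\operatorname{Re}s\ge0$,

$$W(s)=\exp\int_0^\infty\frac{v_s-v_0}m\,d\mu,\qquad \langle\Theta\rangle=\sum_j\gamma_j^{-1}=\int_0^\infty\frac\omega m\,d\mu. \tag{A.4}$$

By (A.3), $\langle\Theta\rangle\le\ln\mu_0+C$, which is the first estimate in (32). For $N=1$ we have $v_0=0$ and $\omega=(1-e^{-a\mu})/a$, which gives (34).

## Appendix B. Uniform matching

We prove the second estimate in (32). Let $\kappa\le1/8$, $\bar s=1+|s|$ and $\mu_1=\kappa^{-1/2}$. We write $x\approx y$ when $x=y\exp\big(O(\bar s^2\kappa^{1/3})\big)$.

We compare (7) with three solvable equations.

* The *inner* equation has $a=b=0$. Its solution is the Legendre function $f_s^{\rm in}=P_p(1+2\mu)$.
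* The *outer* equation has $m=\mu^2$. Its solution is $f_s^{\rm out}=\mu^p\,{}_1F_1(p-N+1;2p+2;-a\mu)$ for finite $N$, and $\mu^p\,{}_0F_1(;2p+2;\kappa\mu)$ for $N=\infty$.
* With both simplifications the solution is $\mu^p$, and the Riccati variable is $p\mu$.

The standard large-argument asymptotics of these functions [23] give

$$\lim_{\mu\to\infty}\frac{f_s^{\rm in}}{\mu^p}=\frac{(2p)!}{(p!)^2},\qquad \lim_{\mu\to\infty}\frac{f_s^{\rm out}}{f_0^{\rm out}}=\kappa^{-p}\,(2p+1)!\;\frac{N!\,N^p}{(N+p)!}. \tag{B.1}$$

The last fraction is omitted for $N=\infty$. Only the values of these limits are used, so no uniformity is needed in (B.1). From now on $m=\mu(1+\mu)$.

*The range $\mu\le\mu_1$.* By (A.1) and (A.2), $|v_s|\le|s|\mu+b\mu^2/2\le\bar s\mu$ in this range. The difference $y=v_s-v_s^{\rm in}$ solves

$$y'+\frac{v_s+v_s^{\rm in}}m\,y=b\mu-av_s,$$

so $|y|\le\kappa\bar s\mu^2/2$. The same argument bounds $v_s^{\rm out}-p\mu$. Integrating the logarithmic derivatives up to $\mu_1$ gives

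$$f_s(\mu_1)\approx f_s^{\rm in}(\mu_1),\qquad f_s^{\rm out}(\mu_1)\approx\mu_1^p. \tag{B.2}$$

At $s=0$ this reads $f_0(\mu_1)\approx1\approx f_0^{\rm out}(\mu_1)$.

*The range $\mu\ge\mu_1$.* The function $\sqrt b\,\mu^{3/2}$ is a supersolution of the equation for $v_0^{\rm out}$. With (A.3) this gives $|v_s^{\rm out}|\le|s|\mu+\sqrt b\,\mu^{3/2}$. The difference $y=v_s-v_s^{\rm out}$ solves

$$y'+\Big(a+\frac{v_s+v_s^{\rm out}}m\Big)y=\frac{(v_s^{\rm out})^2}{\mu^2(1+\mu)} .$$

By (A.2), $|y|\le2|s|^2\ln(1+\mu)+2b\mu$. Hence, for $\mu\ge1$,

$$\Big|\frac{v_s}m-\frac{v_s^{\rm out}}{\mu^2}\Big|\le C\Big(\frac{\bar s^2\ln(1+\mu)}{\mu^2}+\frac b\mu+\frac{\sqrt b}{\mu^{3/2}}\Big). \tag{B.3}$$

The integral of the right side over $[\mu_1,\kappa^{-2}]$ is $O(\bar s^2\kappa^{1/2}\Lambda)$, and the same bound applies at $s=0$. Beyond $\kappa^{-2}\ge8\mu_0$, (A.3) bounds the integrals of $|v_s-v_0|/m$ and of $|v_s^{\rm out}-v_0^{\rm out}|/\mu^2$ by $24|s|\kappa^{1/2}$. Using (A.4) and then (B.2), we obtain

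$$W(s)\approx\frac{f_s(\mu_1)}{f_0(\mu_1)}\,\frac{f_0^{\rm out}(\mu_1)}{f_s^{\rm out}(\mu_1)}\,\lim_{\mu\to\infty}\frac{f_s^{\rm out}}{f_0^{\rm out}}\approx\frac{f_s^{\rm in}(\mu_1)}{\mu_1^p}\,\lim_{\mu\to\infty}\frac{f_s^{\rm out}}{f_0^{\rm out}} .$$

Finally, since $|p|\le|s|$, the proof of (B.3) also applies with $a=b=0$. It then compares $f_s^{\rm in}$ with $\mu^p$ on all of $[\mu_1,\infty)$ and shows that $f_s^{\rm in}(\mu_1)/\mu_1^p\approx(2p)!/(p!)^2$. Together with (B.1) this gives $1/W(s)\approx\kappa^pG_N(p)$. ∎
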